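\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}

\renewcommand{\phi}{\varphi}
\newcommand{\md}{\mathrm{d}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\ulw}{\underline{w}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{A short proof, by thinning, of the variance bound for pseudo-marginal averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Sherlock, Thiery and Lee, which limits the reduction in asymptotic variance that a pseudo-marginal algorithm can achieve by averaging $m$ exchangeable estimators instead of $s\le m$. Run the algorithm with $m$ estimators, but keep an accepted move only with probability equal to the share of the new estimate contributed by its first $s$ terms. The resulting chain is a lazy version of the $m$-estimator chain, and it is also dominated by the $s$-estimator chain in the sense of Peskun. The theorem follows in full generality.
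\end{abstract}

\section{Introduction}

A Metropolis--Hastings algorithm remains exact when the target density is replaced by a non-negative unbiased estimate, provided that the estimate at the current point is retained until a move is accepted. This is the pseudo-marginal method of \citet{Beaumont} and \citet{AR}. The estimate is often an average, as in importance sampling, and the user must decide how many terms it should have.

\citet{AV} showed that adding exchangeable terms never increases the asymptotic variance. \citet{BPSW} bounded the possible gain for positive kernels and independent estimators with a single non-zero value. \citet{STL} removed these restrictions and found the sharp result: passing from $s$ to $m$ terms reduces the sum of the asymptotic and stationary variances by a factor of at most $m/s$. Their proof, the only one we know for the general statement, embeds both algorithms in a space with an additional index variable and compares the Dirichlet forms of two new kernels there.

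In this note we obtain their theorem by multiplying one acceptance probability by a fraction. No index variable or new target distribution is required, and the constant appears as the mean, $s/m$, of that fraction. The only outside facts used are Peskun's ordering and the variance formula for a lazy chain. The proof is in the Appendix, and Section~\ref{sec.compare} describes what it owes to earlier work.

Throughout, $a\wedge b$ is the smaller of $a$ and $b$, $I$ is the identity kernel, and a prime marks a quantity evaluated at the proposed state.

\section{Main results}

\subsection{Asymptotic variance of reversible kernels}

Let $P$ be reversible with respect to a probability measure $\mu$, and let $(Z_k)$ be the corresponding stationary chain. For $\phi\in L^2(\mu)$ write
\[
\V(\phi,P)=\lim_{n\to\infty}\frac1n\,\var\Big\{\sum_{k=1}^n\phi(Z_k)\Big\}\in[0,\infty].
\]
We use two classical facts. First, if $P$ and $K$ are $\mu$-reversible accept-reject kernels with the same proposal, and the acceptance probability of $K$ nowhere exceeds that of $P$, then
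\begin{equation}\label{eq.peskun}
\V(\phi,P)\le \V(\phi,K)
\end{equation}
\citep{Peskun,Tierney}. Second, for $0<p\le1$, the lazy kernel $pP+(1-p)I$ satisfies
\begin{equation}\label{eq.lazy}
\V\{\phi,pP+(1-p)I\}+\var_\mu(\phi)=p^{-1}\{\V(\phi,P)+\var_\mu(\phi)\};
\end{equation}
see, for example, \citet[Corollary~1]{LR}. Neither needs irreducibility or finite asymptotic variance. Their standard derivation in this generality is recalled at the start of the Appendix.

\subsection{Pseudo-marginal kernels based on averages}

Let $\pi(x)$ be the target density, $q(x,x')$ the proposal density, and
\[
r=\frac{\pi(x')\,q(x',x)}{\pi(x)\,q(x,x')}.
\]
For each $x$, let $q_x(\ulw)$ be the joint density of exchangeable non-negative weights $W_1,\dots,W_m$ of mean one, so that each $\pi(x)W_i$ is an unbiased estimator of $\pi(x)$. Fix $1\le s\le m$ and put
\[
S=w_1+\dots+w_s,\qquad T=w_1+\dots+w_m .
\]
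From the state $(x,\ulw)$, the kernels $\sP_s$ and $\sP_m$ both draw $x'\sim q(x,\cdot)$ and then $\ulw'\sim q_{x'}$. They accept $(x',\ulw')$ with respective probabilities
\[
\alpha_s=1\wedge\frac{rS'}{S},\qquad \alpha_m=1\wedge\frac{rT'}{T}.
\]
They are thus the Metropolis--Hastings kernels for the densities
\[
\mu_s(x,\ulw)=\pi(x)\,q_x(\ulw)\,\frac Ss,\qquad \mu_m(x,\ulw)=\pi(x)\,q_x(\ulw)\,\frac Tm,
\]
both of which have $x$-marginal $\pi$. Each chain lives on the set where its invariant density is positive. Since $\sP_s$ never consults the last $m-s$ weights, it is the usual algorithm with $s$ estimators.

\begin{theorem}[\citealp{STL}]\label{thm.main}
For all $1\le s\le m$ and every $\phi\in L^2(\pi)$, regarded as a function of $x$ alone,
\begin{equation}\label{eq.main}
s\{\V(\phi,\sP_s)+\var_\pi(\phi)\}\le m\{\V(\phi,\sP_m)+\var_\pi(\phi)\}.
\end{equation}
\end{theorem}

The proof uses the \emph{thinned kernel} $\sK$, which makes the same proposals and accepts with probability $(S'/T')\,\alpha_m$.

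\begin{remark}
The proof shows that the stationary acceptance rate of $\sK$ is exactly $s/m$ times that of $\sP_m$, and at most that of $\sP_s$. This recovers the comparison of acceptance rates noted by \citet{STL}.
\end{remark}

\subsection{Tightness}

The only loss in the proof comes from replacing $\sP_s$ by $\sK$, so equality holds whenever these kernels coincide.

\begin{proposition}\label{prop.tight}
Suppose that, under every $q_x$, almost surely at most one weight is non-zero. Then \eqref{eq.main} is an equality for all $s\le m$ and all $\phi\in L^2(\pi)$.
\end{proposition}

For instance, one uniformly chosen weight may equal $m$ and the others zero. With $s=1$ and $m=2$ this is the equality example of \citet{STL}.

\section{Thinning versus embedding}\label{sec.compare}

Peskun's theorem does not apply to $\sP_s$ and $\sP_m$ because their invariant laws differ, by a factor proportional to $S/T$. The strategy of realising both chains under one invariant law comes from \citet{AV} and \citet{STL}. The latter supply the missing factor by selection. They form the $m$ cyclic blocks of $s$ weights, add a block index to the state and define a target on the enlarged space. They then build two Metropolis--Hastings kernels, one proposing the index uniformly and the other in proportion to the block sum, and identify the marginal process of each. A pointwise bound between these kernels and a Dirichlet-form comparison lemma of \citet{ALV} complete their argument.

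Here the factor is supplied by rejection. Selection probabilities must sum to one, which is the purpose of the blocks and the index, whereas an acceptance probability need only lie in $[0,1]$. One auxiliary kernel therefore suffices, and it has the same proposal and invariant law as $\sP_s$. The counterpart of their pointwise bound is the inequality in \eqref{eq.beta} below.

The lazy version of $\sP_m$ was already the benchmark in \citet{BPSW}. They reached it through the convex-order theorem of \citet{AV} and a calculation with binomial distributions, neither of which is needed here. \citet{LR} combined \eqref{eq.peskun} with \eqref{eq.lazy} to study Barker's algorithm, and \citet{DPDK} bounded a pseudo-marginal variance using a different reduction of the acceptance probability that also preserves reversibility. The contribution of this note is the choice of $\sK$, for which the two classical facts give the whole theorem.

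\appendix
\section*{Appendix}

For completeness we recall why the classical facts \eqref{eq.peskun} and \eqref{eq.lazy} hold. If $\mu(\phi)=0$ and $e$ is the spectral measure of $P$ for $\phi$, the standard formula for the asymptotic variance \citep{KV,Tierney} reads
\[
\V(\phi,P)+\var_\mu(\phi)=\int_{[-1,1]}\frac{2\,e(\md\lambda)}{1-\lambda}
=\lim_{\varepsilon\downarrow0}2\big\langle\phi,(\varepsilon I+I-P)^{-1}\phi\big\rangle_\mu\in[0,\infty].
\]
Passing to the lazy kernel multiplies $I-P$ by $p$, which gives \eqref{eq.lazy}. Under the hypothesis of \eqref{eq.peskun}, the identity $\langle g,(I-P)g\rangle_\mu=\frac12\int\mu(\md z)P(z,\md z')\{g(z')-g(z)\}^2$ gives $0\le I-K\le I-P$. Inversion reverses the order of positive invertible operators, so \eqref{eq.peskun} follows.

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Let $\sK$ have the state space and proposal of $\sP_s$, and acceptance probability $\beta=(S'/T')\,\alpha_m$, with $0/0=0$. Since $S'\le T'$ and $S\le T$,
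\begin{equation}\label{eq.beta}
\beta=\frac{S'}{T'}\wedge\frac{rS'}{T}\;\le\;1\wedge\frac{rS'}{S}=\alpha_s .
\end{equation}
The kernel $\sK$ is $\mu_s$-reversible, because
\[
\mu_s(x,\ulw)\,q(x,x')\,q_{x'}(\ulw')\,\beta
=q_x(\ulw)\,q_{x'}(\ulw')\,\frac{SS'}{s}\left\{\frac{\pi(x)\,q(x,x')}{T'}\wedge\frac{\pi(x')\,q(x',x)}{T}\right\}
\]
is symmetric in the two states. Hence $\V(\phi,\sP_s)\le\V(\phi,\sK)$ by \eqref{eq.peskun}.

Now follow only the pair $(x,T)$, and put $p=s/m$. By exchangeability, $\E(W_i\mid T)$ does not depend on $i$, so
\begin{equation}\label{eq.mean}
\E(S\mid T)=pT\qquad\text{under every }q_x .
\end{equation}
Thus $\E(S/s\mid T)=T/m$, and $(x,T)$ has the same law under $\mu_s$ as under $\mu_m$. The law of the proposed pair $(x',T')$ depends only on $x$. Given that pair and the history of the chain, \eqref{eq.mean} shows that $\sK$ accepts with probability $p\,\alpha_m$, which is a function of $(x,T,x',T')$ alone. So $(x,T)$ is the same stationary Markov chain under $\sK$ as under $p\sP_m+(1-p)I$. By \eqref{eq.lazy},
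\[
\V(\phi,\sP_s)+\var_\pi(\phi)\;\le\;\V(\phi,\sK)+\var_\pi(\phi)\;=\;\frac ms\,\{\V(\phi,\sP_m)+\var_\pi(\phi)\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.tight}]
Almost surely $S\in\{0,T\}$, and the current state of $\sP_s$ has $S>0$, so there $S=T$. If $S'=0$ then $\beta=\alpha_s=0$. Otherwise $S'=T'$, and again \eqref{eq.beta} is an equality. Hence $\sK=\sP_s$, and equality holds in the last display of the preceding proof.
\end{proof}

\end{document}
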